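\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Reversibility in Temporal Difference Regression:\\ Matching Bounds for Feature-Independent Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent{\bf Background:}
Pan, Wen, Xiao and Torr fit regression models by running temporal difference (TD) learning along a Markov chain on the training set. Their optimality result for correlated noise covers reversible chains. They leave open what irreversible chains can add.

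\noindent{\bf Objectives:}
We determine how much a restriction to reversible chains can inflate the asymptotic variance of the best TD estimator.

\noindent{\bf Methods:}
We study linear models with i.i.d.\ centered features and noise that is correlated within independent clusters. The chain may depend on the noise covariance, but not on the features or labels. The upper bound builds a reversible chain from nearest neighbors. The lower bound uses trees of square grids and a certificate that controls all reversible chains at once.

\noindent{\bf Results:}
Let $\gamma$ be the discount, let the noise variances lie within a factor $r$ of each other, and put $\Phi=\frac1{1-\gamma}+\frac{r-1}{(1-\gamma)^2}$. The worst-case inflation, over all cluster sizes and covariances, is between $\gamma^8\Phi/1000$ and $48\Phi$. It is therefore $\Theta(\Phi)$ for $\gamma\ge1/2$. The lower bound uses only nonnegative correlations and lets the reversible chain choose any discount. Even with equal variances, as $\gamma\to1$ an irreversible chain can approach the efficiency of generalized least squares while the efficiency of every reversible chain tends to zero.

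\noindent{\bf Conclusions:}
As $\gamma\to1$, the price of reversibility is linear in the horizon $1/(1-\gamma)$ for equal variances and quadratic for every fixed $r>1$. Without a bound on $r$, it is infinite at every positive discount. These are worst-case statements, and the examples use very large clusters.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When the errors of a linear model are correlated, ordinary least squares (OLS) can be far less precise than generalized least squares (GLS) \cite{aitken}. A standard compromise is to weight the estimating equations by a convenient working matrix and to judge the result by its sandwich covariance \cite{liangzeger}. The quality of such a method depends on which working matrices it can produce.

Pan, Wen, Xiao and Torr \cite{pan} obtained a family of working matrices from reinforcement learning (RL). They treat training points as states and labels as values, and run TD learning \cite{sutton} along a transition matrix $P$ chosen by the user. With linear features, the TD fixed point has working matrix $S=D(I-\gamma P)$, where $D$ holds the stationary distribution. They prove that this estimator is the best linear unbiased estimator when $S$ is symmetric and the noise covariance is proportional to $S^{-1}$ \cite[Proposition~4.2]{pan}. Symmetry of $S$ is the same as reversibility of the chain. Their covariance formula also holds for non-symmetric $S$, but they leave the possible advantage of such matrices as future work.

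Related questions have been studied when the chain is supplied by an environment. Cheikhi and Russo \cite{cheikhi} and H.-R.~Pan and Sch\"olkopf \cite{hpan} compare the variance of TD with that of Monte Carlo estimation. Ollivier \cite{ollivier} shows that TD is a gradient descent on reversible chains, and Lamperski \cite{lamperski} bounds spectral gaps that arise for TD on irreversible ones. In sampling, irreversibility can shorten mixing times \cite{dhn,clp}. None of these results compares the best chain with the best reversible chain for a given noise covariance. The effect studied here is also different from faster mixing, because it concerns the fixed point itself.

The variance functional that we use has appeared in other roles. For symmetric matrices, optimizing it is equivalent to Gaussian score matching \cite{hyvarinen,forbes}. For undirected graph Laplacians, its quadratic part is the graph-fitting objective of Daitch, Kelner and Spielman \cite{dks}. Both formulations assume symmetry from the start.

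There is a reason to expect that symmetry is harmless. Among all working matrices, the optimal ones are the multiples of the inverse noise covariance, so an irreversible chain is never exactly as efficient as GLS in our model. However, TD produces only diagonally dominant matrices with nonpositive off-diagonal entries. Inside that family, symmetry turns out to be expensive.

In this study, we find its worst-case cost, up to an absolute constant when $\gamma\ge1/2$. We assume i.i.d.\ centered features and a chain that does not depend on the observed data. Section~\ref{sec:price} defines the price of reversibility and states the main theorem. Section~\ref{sec:upper} bounds the gain of any chain over OLS and over the best reversible chain. Section~\ref{sec:lower} constructs nonnegatively correlated noise on which the latter bound is attained in order. In these examples, one irreversible chain beats every reversible chain, whatever its edges, stationary distribution and discount. We know of no earlier separation or upper bound for this comparison.

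\section{Background}
\label{sec:bg}

This section fixes the statistical model and recalls the estimator of \cite{pan}.

\subsection{Regression with Correlated Noise}

\begin{assumption}[Clustered linear model]
\label{ass:model}
The data are $M$ i.i.d.\ clusters $(X_k,y_k)$ of $n$ points, with $y_k=X_kw^*+\epsilon_k$. The rows of $X_k\in\RR^{n\times d}$ are i.i.d.\ with mean zero and covariance $\Sigma\succ0$. The noise $\epsilon_k$ is independent of $X_k$ and has mean zero and covariance $C\succ0$.
\end{assumption}

The Gaussian process experiment in \cite[Section~4.2]{pan} is an instance of this model. The \emph{variance ratio} of $C$ is $\max_iC_{ii}/\min_iC_{ii}$. A deterministic working matrix $S\in\RR^{n\times n}$ defines the estimator
\begin{equation}
\widehat w_S=\Big(\sum_{k=1}^M X_k^\top SX_k\Big)^{-1}\sum_{k=1}^M X_k^\top Sy_k.
\label{eq:est}
\end{equation}
The choices $S=I$ and $S=C^{-1}$ give OLS and GLS.

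\subsection{TD Learning on a Dataset}

A \emph{chain} is a stochastic matrix $P\in\RR^{n\times n}$ together with positive weights $\pi$ satisfying $\pi^\top P=\pi^\top$. Write $D=\operatorname{diag}(\pi)$. The chain is \emph{reversible} if $DP$ is symmetric. Given a discount $\gamma\in(0,1)$, TD picks a cluster uniformly, a point $i$ with probability proportional to $\pi_i$, and a successor $j$ with probability $P_{ij}$. It then moves $w$ in the direction
\[
\big(y_i-\gamma y_j+\gamma x_j^\top w-x_i^\top w\big)\,x_i .
\]
The expected update vanishes at the estimator \eqref{eq:est} with
\[
S=D(I-\gamma P).
\]
Rescaling $S$ does not change the estimator, so we do not normalize $\pi$. Throughout, the chain may be designed with full knowledge of $C$, but it does not depend on the features or labels.

\section{The Price of Reversibility}
\label{sec:price}

This section reduces the comparison of chains to one number and states the main result. The reduction is the usual sandwich calculation.

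\begin{proposition}
\label{prop:clt}
Under Assumption~\ref{ass:model}, if $\tr S\ne0$, then as $M\to\infty$,
\[
\sqrt M(\widehat w_S-w^*)\Rightarrow \mathcal N\Big(0,\frac{\Sigma^{-1}}{J_C(S)}\Big),
\qquad\text{where}\qquad
J_C(S)=\frac{(\tr S)^2}{\tr(SCS^\top)} .
\]
\end{proposition}

\begin{proof}
For every fixed matrix $A$ we have $\EE[X_k^\top AX_k]=\tr(A)\Sigma$. Hence $M^{-1}\sum_kX_k^\top SX_k\to\tr(S)\Sigma$ almost surely. The vectors $X_k^\top S\epsilon_k$ are i.i.d.\ with mean zero and covariance $\tr(SCS^\top)\Sigma$. The claim follows from the central limit theorem and Slutsky's lemma.
\end{proof}

We call $J_C(S)$ the \emph{precision} of $S$. OLS has precision $n^2/\tr C$, and GLS has precision $\tr C^{-1}$. By the Cauchy--Schwarz inequality, $J_C(S)\le\tr C^{-1}$, with equality only for multiples of $C^{-1}$. Define
\begin{gather*}
J_\gamma(C)=\sup_{\text{all chains}}J_C\big(D(I-\gamma P)\big),\qquad
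J^{\rev}_\gamma(C)=\sup_{\text{reversible chains}}J_C\big(D(I-\gamma P)\big),\\
J^{\rev}(C)=\sup_{0<\gamma'<1}J^{\rev}_{\gamma'}(C).
\end{gather*}
The \emph{price of reversibility} $\Pi(\gamma,r)$ is the supremum of $J_\gamma(C)/J^{\rev}(C)$ over all $n$ and all $C\succ0$ with variance ratio at most $r$.

\begin{theorem}[Price of Reversibility]
\label{thm:main}
Let $\gamma\in(0,1)$ and $r\ge1$, and put
\[
\Phi=\frac1{1-\gamma}+\frac{r-1}{(1-\gamma)^2}.
\]
\begin{enumerate}
\item[(a)] Every $C\succ0$ with variance ratio at most $r$ satisfies $J_\gamma(C)\le48\,\Phi\,J^{\rev}_\gamma(C)$.
\item[(b)] For some $n$, there is a $C\succ0$ with nonnegative entries and variance ratio at most $r$ that satisfies $J_\gamma(C)\ge\frac{\gamma^8}{1000}\,\Phi\,J^{\rev}(C)$.
\end{enumerate}
Consequently, $\gamma^8\Phi/1000\le\Pi(\gamma,r)\le48\Phi$.
\end{theorem}

In (a) the reversible chain keeps the discount $\gamma$, while in (b) it may use any discount. The bounds therefore hold under either convention. Table~\ref{tab:regimes} lists the resulting regimes. The quadratic term takes over once $r-1$ exceeds $1-\gamma$, so at long horizons a slight inequality of variances changes the answer.

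\begin{table}[t]
\caption{The price of reversibility for $\gamma\ge1/2$. The last row holds for every $\gamma\in(0,1)$.}
\label{tab:regimes}
\centering
\begin{tabular}{c|c}
\hline
\textbf{Noise variances} & \textbf{Worst-case variance inflation}\\
\hline
Equal, or ratio at most $r$ with $r-1\le1-\gamma$ & $\Theta\big(1/(1-\gamma)\big)$\\
\hline
Ratio at most $r$ with $r-1\ge1-\gamma$ & $\Theta\big((r-1)/(1-\gamma)^2\big)$\\
\hline
Unrestricted & $\infty$\\
\hline
\end{tabular}
\end{table}

\medskip\noindent\textbf{Remark 1.}
Requiring ergodic chains does not change the suprema. Normalize $\pi$ and mix $P$ with a small multiple of $\mathbf 1\pi^\top$. This makes all entries positive, preserves $\pi$ and reversibility, and changes the precision continuously.

\medskip\noindent\textbf{Remark 2.}
Allowing eligibility traces does not change them either. The working matrix of TD($\lambda$) is
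\[
D(I-\gamma\lambda P)^{-1}(I-\gamma P)=D(I-\gamma'P'),\qquad
\gamma'=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}\le\gamma,
\]
where $P'=(1-\gamma\lambda)(I-\gamma\lambda P)^{-1}P$. The matrix $P'$ is stochastic, preserves $\pi$, and is reversible if $P$ is. Up to scale, the smaller discount $\gamma'$ is reproduced at discount $\gamma$ by mixing $P'$ with $I$.

\section{Limits of Irreversible Chains}
\label{sec:upper}

This section proves Theorem~\ref{thm:main}(a). Write $C=UU^\top$ and let $u_1,\dots,u_n$ be the rows of $U$. The distance $\|u_i-u_j\|$ is the standard deviation of the difference between the noise at $i$ and at $j$. The $i$th row of $SU$ is the \emph{residual}
\begin{equation}
F_i=\pi_i\Big(u_i-\gamma\sum_jP_{ij}u_j\Big),
\qquad\text{and}\qquad
\tr(SCS^\top)=\|SU\|_F^2=\sum_i\|F_i\|^2 .
\label{eq:res}
\end{equation}
Ratios of precisions do not change when $C$ is rescaled. In this section we therefore assume $1\le\|u_i\|^2\le r$ for all $i$.

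\subsection{Comparison with OLS}

\begin{proposition}
\label{prop:ols}
If $C$ has variance ratio at most $r$, then $J_\gamma(C)\le\frac{r}{(1-\gamma)^2}J_C(I)$.
\end{proposition}

\begin{proof}
The triangle inequality, stationarity and $S_{ii}\le\pi_i$ give
\[
\sum_i\|F_i\|\ge\sum_i\pi_i\|u_i\|-\gamma\sum_{i,j}\pi_iP_{ij}\|u_j\|
=(1-\gamma)\sum_i\pi_i\|u_i\|\ge(1-\gamma)\tr S .
\]
By Cauchy--Schwarz, $J_C(S)\le n/(1-\gamma)^2$. On the other hand, $J_C(I)=n^2/\tr C\ge n/r$.
\end{proof}

OLS is TD on the reversible chain $P=D=I$. Since $r\le2(r-1)$ when $r\ge2$, Proposition~\ref{prop:ols} proves Theorem~\ref{thm:main}(a) in that range.

\subsection{Comparison with the Best Reversible Chain}

For $r$ close to one, we need a better reversible competitor than OLS. The case $n=1$ is trivial, so let $n\ge2$ and define
\[
\delta_i=\min_{j\ne i}\|u_i-u_j\|,\qquad
\Delta_i=\min\{1,\delta_i^2/4\},\qquad
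h_i=1-\gamma+\gamma\Delta_i,\qquad
Z=\sum_i\frac1{h_i}.
\]
Thus $h_i$ is small only if some other point has almost the same noise as $i$. The next two lemmas compare both classes of chains with $Z$. Their proofs are in Appendix~\ref{app:upper}.

\begin{lemma}
\label{lem:any}
$J_\gamma(C)\le r\,\Phi\,Z$.
\end{lemma}

\begin{lemma}
\label{lem:rev}
If $r\le2$, then $J_\gamma^{\rev}(C)\ge Z/24$. This is achieved by a reversible chain in which each point is linked to at most three others.
\end{lemma}

For $r\le2$, the lemmas give $J_\gamma(C)\le2\Phi Z\le48\,\Phi\,J_\gamma^{\rev}(C)$. This completes the proof of Theorem~\ref{thm:main}(a).

\section{Separation Analysis}
\label{sec:lower}

In this section, we prove Theorem~\ref{thm:main}(b). Section~\ref{sec:cert} gives a way to bound all reversible chains simultaneously. Sections~\ref{sec:equal} and~\ref{sec:unequal} apply it to obtain the two terms of $\Phi$.

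\subsection{A Certificate against Reversible Chains}
\label{sec:cert}

The following lemma is a weak duality argument. Its hypothesis says that $u_i\mapsto v_i$ is a monotone map in the sense of Minty \cite{minty}, with a margin.

\begin{lemma}
\label{lem:cert}
Let $C\succeq UU^\top$, where $U$ has rows $u_i$. Suppose that vectors $v_i$ satisfy
\begin{equation}
\ip{v_i}{u_i}\ge1\quad\text{for all }i,\qquad
\ip{v_i-v_j}{u_i-u_j}\ge2\quad\text{for all }i\ne j.
\label{eq:cert}
\end{equation}
Then $J^{\rev}(C)\le\sum_i\|v_i\|^2$.
\end{lemma}

\begin{proof}
Let $S=D(I-\gamma'P)$ be symmetric, and let $V$ have rows $v_i$. The row sums of $S$ are $(1-\gamma')\pi_i$, and its off-diagonal entries are nonpositive. Therefore
\begin{align*}
\tr(V^\top SU)&=(1-\gamma')\sum_i\pi_i\ip{v_i}{u_i}+\sum_{i<j}|S_{ij}|\,\ip{v_i-v_j}{u_i-u_j}\\
&\ge(1-\gamma')\sum_i\pi_i+2\sum_{i<j}|S_{ij}|=\tr S .
\end{align*}
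It follows that $(\tr S)^2\le\|V\|_F^2\|SU\|_F^2\le\|V\|_F^2\tr(SCS^\top)$.
\end{proof}

\noindent\textbf{Remark.}
The certificate also covers finite samples and transitions between clusters. Placing $M$ copies of $(U,V)$ in orthogonal subspaces preserves \eqref{eq:cert}. Thus any reversible chain on all $Mn$ points has $J_{I_M\otimes C}(S)\le M\|V\|_F^2$. Suppose also that $\Sigma=I$ and that the features have norm at most $R$. For the stacked data $(X,\epsilon)$ we have $\|X^\top SX\|\le R^2\sum_{i,j}|S_{ij}|\le2R^2\tr S$. Hence, provided that the estimator exists almost surely,
\[
\EE\|\widehat w_S-w^*\|^2\ge\frac{\EE\|X^\top S\epsilon\|^2}{4R^4(\tr S)^2}
=\frac{d}{4R^4J_{I_M\otimes C}(S)}\ge\frac{d}{4R^4M\|V\|_F^2}.
\]

\subsection{Equal Variances}
\label{sec:equal}

\begin{theorem}[Separation with Equal Variances]
\label{thm:equal}
Let $\gamma\in[3/4,1)$ and $\eta\in(0,1]$. There are a covariance $C\succ0$, with constant diagonal and nonnegative entries, and a doubly stochastic matrix $P$ such that $S=I-\gamma P$ satisfies
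\[
J_C(S)\ge\frac{\tr C^{-1}}{1+3\eta}
\qquad\text{and}\qquad
J_C(S)\ge\frac{\eta}{64(1-\gamma)}\,J^{\rev}(C).
\]
\end{theorem}

For example, take $\eta=\sqrt{1-\gamma}$ and let $\gamma\to1$. The efficiency of this chain relative to GLS tends to one, while that of the best reversible chain tends to zero.

The idea is to let the successors of each point $x$ average to $\gamma u_x$, so that its residual has length of order $1-\gamma$. Each point also carries a component of length about $\sqrt{1-\gamma}$ that symmetric weights cannot cancel. A branching tree has both properties, but its stationary distribution is far from uniform, and the residuals near its root dominate. We therefore replace the nodes by grids, whose rows and columns merge paths at exactly the rate at which they branch.

Call a vector \emph{new} if it is a unit vector orthogonal to all vectors introduced before it. For even $q$, a \emph{balanced family} of size $q$ consists of $q/2$ new vectors and their negatives. Its members sum to zero, and distinct members have nonpositive inner products. A \emph{grid of side $q$} has $q^2$ cells and $2q$ \emph{lines}, namely its rows and columns. Each line $\ell$ carries a vector $e_\ell$. The row vectors form one balanced family and the column vectors form another.

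\begin{proof}[Proof of Theorem~\ref{thm:equal}]
\textbf{The points.}
Choose an integer $H\ge4/(1-\gamma^2)^2$ and an even integer $q_H\ge1/\eta$. Put
\[
q_t=2q_{t+1}^2\quad(1\le t<H),\qquad 2\alpha^2=\frac{1-\gamma^2}{1+\gamma^2},\quad\alpha>0 .
\]
We build a tree of grids with levels $1,\dots,H$. Grids at level $t$ have side $q_t$, and level $1$ has a single root grid. For $t<H$, each line $\ell$ of a grid at level $t$ has one child grid $G(\ell)$ at level $t+1$. The points of the cluster are the cells of all grids. Since $2q_t\,q_{t+1}^2=q_t^2$, every level has $N=q_1^2$ cells, and $n=HN$.

Each grid $G$ has a center $b_G$. The root center is a new vector multiplied by $\sqrt{1-2\alpha^2}$. For a line $\ell$ of $G$, and for a cell $x$ of $G$ on the lines $\ell$ and $\ell'$, set
\begin{equation}
b_{G(\ell)}=\gamma(b_G+2\alpha e_\ell),\qquad
u_x=b_G+\alpha(e_\ell+e_{\ell'}).
\label{eq:grid}
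\end{equation}
Since $\gamma^2(1+2\alpha^2)=1-2\alpha^2$, induction gives $\|b_G\|^2=1-2\alpha^2$ and $\|u_x\|=1$. Define
\[
C=UU^\top+\zeta I,\qquad\zeta=(1-\gamma^2)^2/\eta .
\]

To check the signs of the entries, take cells $x\ne y$. Let $G$ be the deepest grid whose subtree contains both. By \eqref{eq:grid}, $u_x=\gamma^{k}(b_G+o_x)+u_x'$ for some $k\ge0$. Here $o_x$ lies in the span of the line vectors of $G$ and has norm at most $2\alpha$. The vector $u_x'$ involves only deeper grids on the way to $x$, so it is orthogonal to $u_y$. The same holds for $y$, with an exponent $k'$. Thus $\ip{u_x}{u_y}\ge\gamma^{k+k'}(1-6\alpha^2)$, which is nonnegative because $\gamma^2\ge1/2$.

\textbf{The irreversible chain.}
A cell at level $t<H$ on the lines $\ell,\ell'$ moves uniformly to one of the $2q_{t+1}^2=q_t$ cells of $G(\ell)$ and $G(\ell')$. A cell at level $H$ moves uniformly to a cell of the root grid. Each cell of $G(\ell)$ receives mass $1/q_t$ from each of the $q_t$ cells on $\ell$. Each root cell receives mass $1/N$ from each of $N$ cells. Hence $P$ is doubly stochastic. Its diagonal is zero, so $\tr S=n$.

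The vectors of the cells of a grid average to its center. For a cell $x$ at level $t<H$, \eqref{eq:grid} therefore gives $\sum_yP_{xy}u_y=\gamma u_x$, and so $F_x=(1-\gamma^2)u_x$. At level $H$ we have $\|F_x\|\le2$. Thus
\[
\|SU\|_F^2\le n(1-\gamma^2)^2+4N\le2n(1-\gamma^2)^2=2n\eta\zeta .
\]
Every row of $P$ is uniform on at least $1/\eta$ cells, so $\|S\|_F^2\le n(1+\eta)$. Adding the two contributions gives $\tr(SCS^\top)\le n\zeta(1+3\eta)$. Since $C\succeq\zeta I$,
\begin{equation}
J_C(S)\ge\frac{n}{\zeta(1+3\eta)}\ge\frac{\tr C^{-1}}{1+3\eta}.
\label{eq:near}
\end{equation}

\textbf{The certificate.}
For a cell $x$ of $G$ on the lines $\ell,\ell'$, let $v_x=(e_\ell+e_{\ell'})/\alpha$. Then $\ip{v_x}{u_x}=2$. For $y\ne x$ there are three cases.
\begin{itemize}
\item If $y$ is in $G$, it shares at most one line with $x$, so $\ip{v_x}{u_y}\le1$.
\item If $y$ is in a grid $k\ge1$ levels below $G$, reached through the line $\ell''$ of $G$, then the component of $u_y$ along the line vectors of $G$ is $2\alpha\gamma^ke_{\ell''}$. So $\ip{v_x}{u_y}\le2$.
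\item Otherwise, $\ip{v_x}{u_y}=0$.
\end{itemize}
Two distinct grids cannot each be below the other. Hence $\ip{v_x}{u_y}+\ip{v_y}{u_x}\le2$ for all $x\ne y$, and \eqref{eq:cert} holds. Lemma~\ref{lem:cert} gives $J^{\rev}(C)\le2n/\alpha^2\le8n/(1-\gamma^2)$. Combining this with \eqref{eq:near} and $1+3\eta\le4$,
\[
\frac{J_C(S)}{J^{\rev}(C)}\ge\frac{1-\gamma^2}{32\zeta}=\frac{\eta}{32(1-\gamma^2)}\ge\frac{\eta}{64(1-\gamma)}.\qedhere
\]
\end{proof}

\subsection{Unequal Variances}
\label{sec:unequal}

With unequal variances, a point can have zero residual, because its vector can equal $\gamma$ times an average of longer vectors. We use this by inserting, between consecutive levels of grids, pairs of low-variance points between which the chain moves many times. These visits increase $\tr S$ and add nothing to $\|SU\|_F$. An intermediate layer of points and a small shift of the following grids prevent symmetric weights from using the pairs in the same way. The construction and its proof are in Appendix~\ref{app:unequal}.

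\begin{theorem}[Separation with Unequal Variances]
\label{thm:unequal}
Let $\gamma\in(0,1)$ and $r\ge r_0=(2-\gamma^2)/\gamma^6$. There is a covariance $C\succ0$ with nonnegative entries and variance ratio at most $r$ such that
\[
J_\gamma(C)\ge\frac{\gamma^8}{800}\cdot\frac{r-1}{(1-\gamma)^2}\,J^{\rev}(C).
\]
\end{theorem}

The two separations together give the lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For every $\gamma$, there is an example with equal variances whose ratio $J_\gamma/J^{\rev}$ is at least $1/(64(1-\gamma))$. For $\gamma\ge3/4$ use Theorem~\ref{thm:equal} with $\eta=1$, and otherwise take $n=1$.

Suppose that $r<r_0$. Then $r-1\le(2-\gamma^2-\gamma^6)/\gamma^6\le8(1-\gamma)/\gamma^6$. Hence $\Phi\le9/(\gamma^6(1-\gamma))$, and this example has ratio at least $\gamma^6\Phi/576$.

Suppose that $r\ge r_0$. Let $Q$ be the larger of the ratios given by this example and by Theorem~\ref{thm:unequal}. Then $\Phi\le64Q+800Q/\gamma^8\le864Q/\gamma^8$.
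\end{proof}

\noindent\textbf{Remark.}
For $r\ge2$ and $\gamma\ge1/2$, Theorem~\ref{thm:main}(b) shows that Proposition~\ref{prop:ols} is tight up to an absolute constant. The two results also imply that these examples satisfy $J^{\rev}(C)\le2000\,\gamma^{-8}J_C(I)$. On them, an irreversible chain gains the largest possible order $r/(1-\gamma)^2$ over OLS, while reversible chains gain only a bounded factor.

\section{Conclusion}
\label{sec:conclude}

This paper determines what non-symmetric working matrices can add to the linear TD estimator of \cite{pan}, for i.i.d.\ centered features and chains that do not depend on the data. For $\gamma\ge1/2$, the worst-case price of reversibility has order $1/(1-\gamma)+(r-1)/(1-\gamma)^2$. An efficiency theory restricted to reversible chains can therefore miss an unbounded gain. This happens even for nonnegatively correlated noise with equal variances, and with a chain that visits all points equally often.

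\medskip\noindent\textbf{Future work and limitations.}
The clusters in Theorem~\ref{thm:equal} have size doubly exponential in $(1-\gamma)^{-2}$. Those in Theorem~\ref{thm:unequal} have size polynomial in $r$ and $1/(1-\gamma)$ when also $r\ge6/\gamma^2$, but are still very large. We do not determine the price as a function of $n$, and we make no claim about typical datasets. The constants and the factor $\gamma^8$ have not been optimized, and the two bounds do not match as $\gamma\to0$. Our results concern the TD fixed point with $C$ known to the designer of the chain. They do not address the number of updates needed to reach it, chains built from the features or labels, or nonlinear link functions.

\appendix

\section{Proofs}

Appendix~\ref{app:upper} proves the two lemmas behind the upper bound. Appendix~\ref{app:unequal} gives the construction for unequal variances.

\subsection{Proofs for Lemmas~\ref{lem:any} and~\ref{lem:rev}}
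\label{app:upper}

Recall that $1\le\|u_i\|^2\le r$, $\Delta_i=\min\{1,\delta_i^2/4\}$, $h_i=1-\gamma+\gamma\Delta_i$ and $Z=\sum_i1/h_i$.

\begin{proof}[Proof of Lemma~\ref{lem:any}]
Fix a chain. Let $W_{ij}=\gamma\pi_iP_{ij}$ for $j\ne i$, and let $W_{ii}=0$. From $S_{ii}=\pi_i(1-\gamma P_{ii})$ and stationarity,
\begin{equation}
S_{ii}=(1-\gamma)\pi_i+\sum_jW_{ij}\le\pi_i,\qquad
\sum_jW_{ji}=\sum_jW_{ij}\le\gamma S_{ii}.
\label{eq:flow}
\end{equation}
The residual is $F_i=(1-\gamma)\pi_iu_i+\sum_jW_{ij}(u_i-u_j)$. With $\tau_i=\|u_i\|^2-1\in[0,r-1]$, this gives
\begin{equation}
\ip{u_i}{F_i}\ge(1-\gamma)\pi_i+\frac12\sum_jW_{ij}\big(\|u_i-u_j\|^2+\tau_i-\tau_j\big).
\label{eq:radial}
\end{equation}
Let $K=\{i:\delta_i^2\le2(r-1)\}$. We treat the points outside $K$ individually and the points of $K$ together.

If $i\notin K$, then for $j\ne i$ the bracket in \eqref{eq:radial} is at least $\delta_i^2-(r-1)\ge\delta_i^2/2\ge2\Delta_i$. By \eqref{eq:flow},
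\begin{equation}
\ip{u_i}{F_i}\ge S_{ii}-(1-\Delta_i)\sum_jW_{ij}\ge h_iS_{ii}.
\label{eq:isolated}
\end{equation}

For the set $K$, the balance of flows in \eqref{eq:flow} gives
\[
\sum_{i\in K}\sum_jW_{ij}\tau_i=\sum_{i\in K}\sum_jW_{ji}\tau_i\ge\sum_{i,j\in K}W_{ij}\tau_j .
\]
Consequently,
\[
\sum_{i\in K}\sum_jW_{ij}\big(\|u_i-u_j\|^2+\tau_i-\tau_j\big)
\ge\sum_{i\in K,\,j\notin K}W_{ij}\big(\|u_i-u_j\|^2-\tau_j\big)\ge0,
\]
where the last step uses $\|u_i-u_j\|^2\ge\delta_j^2>2(r-1)$ for $j\notin K$. Summing \eqref{eq:radial} over $K$ now yields
\begin{equation}
\sum_{i\in K}\ip{u_i}{F_i}\ge(1-\gamma)\sum_{i\in K}S_{ii}.
\label{eq:crowded}
\end{equation}

Put $\omega_i=1/(1-\gamma)$ for $i\in K$ and $\omega_i=1/h_i$ otherwise. By \eqref{eq:isolated} and \eqref{eq:crowded}, $\tr S\le\sum_i\omega_i\ip{u_i}{F_i}$. Cauchy--Schwarz and \eqref{eq:res} then give $J_C(S)\le r\sum_i\omega_i^2$.

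For $i\in K$ we have $h_i\le1-\gamma+(r-1)/2$, so $\omega_i^2h_i\le\Phi$. For $i\notin K$ we have $\omega_i^2h_i=1/h_i\le1/(1-\gamma)\le\Phi$. Hence $\sum_i\omega_i^2\le\Phi Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rev}]
Let each point $i$ select a nearest neighbor. For each $j$, list the points $i_1,i_2,\dots$ that selected $j$ in order of nondecreasing $\delta_i$. Set $\sigma(i_1)=j$, and $\sigma(i_k)=i_{k-1}$ for $k\ge2$. Then $\sigma(i)\ne i$, and the triangle inequality gives $\|u_i-u_{\sigma(i)}\|\le2\delta_i$. Each point has at most two preimages under $\sigma$, so it belongs to at most three of the $n$ pairs $\{i,\sigma(i)\}$.

Let $t_i=1-h_i=\gamma(1-\Delta_i)\in[0,\gamma]$. Let $B_i$ be the $n\times n$ matrix that equals $\left(\begin{smallmatrix}1&-t_i\\-t_i&1\end{smallmatrix}\right)$ on the indices $i,\sigma(i)$ and is zero elsewhere. If $t_i>0$, then $\delta_i^2=4\Delta_i\le4h_i$. Using $r\le2$, we obtain for every $i$
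\[
\|B_iU\|_F^2=h_i^2\big(\|u_i\|^2+\|u_{\sigma(i)}\|^2\big)+2t_i\|u_i-u_{\sigma(i)}\|^2
\le4h_i^2+32(1-h_i)h_i\le32h_i .
\]
Define $S=\sum_iB_i/h_i$, so that $\tr S=2Z$. Each row of $SU$ is a sum of at most three rows of the matrices $B_iU/h_i$. Therefore $\|SU\|_F^2\le3\sum_i32/h_i=96Z$, and $J_C(S)\ge Z/24$.

It remains to realize $S$ by a chain. The matrix $S$ is symmetric, has positive diagonal and nonpositive off-diagonal entries, and satisfies $\sum_{j\ne i}|S_{ij}|\le\gamma S_{ii}$. Put
\[
\pi_i=\frac{\sum_jS_{ij}}{1-\gamma}\ge S_{ii},\qquad
P_{ij}=\frac{|S_{ij}|}{\gamma\pi_i}\quad(j\ne i),\qquad
P_{ii}=1-\sum_{j\ne i}P_{ij}\ge0 .
\]
Then $DP$ is symmetric, so $\pi$ is stationary and the chain is reversible. The matrices $D(I-\gamma P)$ and $S$ have the same off-diagonal entries and the same row sums, so they are equal.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:unequal}}
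\label{app:unequal}

\begin{proof}
\textbf{Parameters.}
The function $\beta\mapsto(2-\beta)/(\gamma^2\beta^2)$ decreases from $\infty$ to $r_0$ on $(0,\gamma^2]$. Choose $\beta$ in this interval at which it equals $r$, and set
\[
s=\frac{\sqrt{1-\beta}}2,\qquad
p=\frac{\beta(1-\gamma^2)}{\gamma^2(1-\beta)},\qquad
\kappa=\frac2\beta,\qquad
\kappa'=\frac2{\beta(1-\gamma)},\qquad
\Lambda=\frac{\kappa'}\beta .
\]
Then $0<p\le1$, $s^2\le1/4$, and $1-\gamma^2\le1-\beta=4s^2$. Moreover,
\begin{equation}
r-1=\frac{(1-\beta)+(1-\gamma^2\beta^2)}{\gamma^2\beta^2}\le\frac{4(1-\beta)}{\gamma^2\beta^2}.
\label{eq:rbeta}
\end{equation}
Let $H=\lceil(1-\beta)^{-2}\rceil$. Take the smallest even integers $m\ge8\kappa'^2/s^4$ and $q_H\ge6\Lambda/s^2$. Put $q_t=2mq_{t+1}^2$ for $1\le t<H$.

\textbf{The points.}
We build a tree of \emph{units} with levels $1,\dots,H$ and one root. A unit $B$ at level $t$ has an axis $\theta_B$ of norm one, a new vector $f_B$, and a balanced family $g_1,\dots,g_m$. Its points are
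\begin{itemize}
\item two \emph{inner points} $a$ and $a'$;
\item $m$ \emph{branch points} $c_1,\dots,c_m$;
\item the cells of $m$ grids of side $q_t$, one grid for each branch point.
\end{itemize}
Write $b_j=\theta_B+sg_j-(s^2/q_t)f_B$. For a cell $z$ of grid $j$ on the lines $\ell,\ell'$, the vectors are
\begin{equation}
u_a=\beta\theta_B,\qquad
u_{a'}=\frac\beta\gamma\,\theta_B,\qquad
u_{c_j}=\theta_B+sg_j,\qquad
u_z=\frac{b_j+s(e_\ell+e_{\ell'})}{\gamma}.
\label{eq:unit}
\end{equation}
The root axis is a new vector. If $t<H$, each line $\ell$ of grid $j$ has a child unit $B(\ell)$ with axis
\begin{equation}
\theta_{B(\ell)}=\frac{b_j+2se_\ell+s^2k_{B(\ell)}}{\rho_t},\qquad
\rho_t=\sqrt{1+5s^2+s^4+s^4/q_t^2},
\label{eq:axis}
\end{equation}
where $k_{B(\ell)}$ is a new vector. Note that $1\le\rho_t\le1+3s^2\le2$.

A unit at level $t<H$ has $mq_t^2$ cells, and its children together have $2mq_t\cdot mq_{t+1}^2=mq_t^2$ cells. Hence every level has $N=mq_1^2$ cells. Level $t$ has $N/q_t^2$ branch points and $N/(mq_t^2)$ units. Let $n_0=HN$ be the total number of cells.

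All the squared norms $\|u_x\|^2$ lie between $\beta^2$ and $(1+4s^2)/\gamma^2=(2-\beta)/\gamma^2$. So for every $\zeta>0$, the matrix $C=UU^\top+\zeta I$ is positive definite and has variance ratio at most $r$.

To check the signs of its entries, take $x\ne y$, and let $B$ be the deepest unit whose subtree contains both. By \eqref{eq:unit} and \eqref{eq:axis}, $u_x=\mu_x(\theta_B+o_x)+u_x'$ with $\mu_x>0$. Here $u_x'$ involves only vectors of deeper units on the way to $x$, including their vectors $k$, and is orthogonal to $u_y$. The vector $o_x$ has one of three forms: $0$; $sg_j$; or $b_j-\theta_B$ plus a combination of line vectors of grid $j$ with norm at most $2s$. The same holds for $y$. In all cases $\ip{o_x}{o_y}\ge-3s^2$, so $\ip{u_x}{u_y}\ge\mu_x\mu_y(1-3s^2)>0$.

\textbf{The irreversible chain.}
Within a unit at level $t$, the transitions are as follows.
\begin{itemize}
\item The point $a$ moves to $a'$.
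\item The point $a'$ returns to $a$ with probability $1-p$, and moves to each $c_j$ with probability $p/m$.
\item The point $c_j$ moves to a uniform cell of grid $j$.
\item If $t<H$, a cell on the lines $\ell,\ell'$ moves to the point $a$ of $B(\ell)$ or of $B(\ell')$, with probability $1/2$ each. If $t=H$, it moves to the point $a$ of the root.
\end{itemize}
Take $\pi_z=1$, $\pi_{c_j}=q_t^2$ and $\pi_a=\pi_{a'}=mq_t^2/p$. Stationarity is immediate at $a'$, $c_j$ and $z$. At $a$, it requires an inflow of $p\pi_a=mq_t^2$ from cells. That inflow is $q_{t-1}/2=mq_t^2$ when $t>1$, and it is $N=mq_1^2$ at the root. The diagonal of $P$ is zero, so counting only the inner points gives
\begin{equation}
\tr S\ge2n_0/p .
\label{eq:trace}
\end{equation}

We next compute the residuals, that is, the rows of $SU$. Clearly $F_a=0$. Also $F_{a'}=0$, because the choice of $p$ gives $\beta/\gamma=\gamma((1-p)\beta+p)$. At a branch point, $F_{c_j}=q_t^2(u_{c_j}-b_j)=s^2q_tf_B$. The branch points of each level therefore contribute $Ns^4$ to $\|SU\|_F^2$.

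For a cell at level $t<H$, \eqref{eq:unit} and \eqref{eq:axis} give
\[
F_z=\Big(1-\frac{\gamma^2\beta}{\rho_t}\Big)u_z-\frac{\gamma\beta s^2}{2\rho_t}\big(k_{B(\ell)}+k_{B(\ell')}\big).
\]
The two terms are orthogonal, $\|u_z\|^2\le2/\gamma^2$, and
\[
0\le1-\frac{\gamma^2\beta}{\rho_t}\le(1-\gamma^2)+(1-\beta)+\Big(1-\frac1{\rho_t}\Big)\le11s^2 .
\]
Hence $\|F_z\|^2\le243s^4/\gamma^2$. At level $H$ we have $\|F_z\|^2\le(\sqrt2/\gamma+1)^2\le6/\gamma^2$, and this level has $N=n_0/H\le16s^4n_0$ cells. In total,
\[
\|SU\|_F^2\le(1+243+96)\frac{n_0s^4}{\gamma^2}<\frac{22\,n_0(1-\beta)^2}{\gamma^2}.
\]
Fix $\zeta>0$ so small that the last expression also bounds $\tr(SCS^\top)=\|SU\|_F^2+\zeta\|S\|_F^2$. Together with \eqref{eq:trace}, this gives
\begin{equation}
J_C(S)\ge\frac{2\,n_0\gamma^6}{11\,\beta^2(1-\gamma^2)^2}\ge\frac{n_0\gamma^6}{22\,\beta^2(1-\gamma)^2}.
\label{eq:tdprec}
\end{equation}

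\textbf{The certificate.}
Let $\chi_B=\theta_B$ for the root, and let $\chi_B=\rho_{t-1}k_B/s^2$ for a unit at level $t>1$. Then $\|\chi_B\|\le2/s^2$ and $\ip{\chi_B}{\theta_B}=1$. For the points of $B$, define
\begin{align*}
v_a&=\kappa\Big(\chi_B+\frac{q_t}{s^2}f_B\Big),&
v_{a'}&=\kappa'\Big(\chi_B+\frac{q_t}{s^2}f_B\Big),\\
v_{c_j}&=\frac{\Lambda+2}{s}\,g_j-\Lambda\chi_B,&
v_z&=\frac{e_\ell+e_{\ell'}}s .
\end{align*}
Write $\Gamma(x,y)=\ip{v_x}{u_y}$. The diagonal values are
\[
\Gamma(a,a)=\Gamma(c_j,c_j)=2,\qquad\Gamma(a',a')=\frac2{\gamma(1-\gamma)},\qquad\Gamma(z,z)=\frac2\gamma .
\]
All are at least $2$. To obtain \eqref{eq:cert}, it remains to show that
\begin{equation}
\Gamma(x,y)+\Gamma(y,x)\le\Gamma(x,x)+\Gamma(y,y)-2\qquad\text{for all }x\ne y .
\label{eq:pair}
\end{equation}

Let $x$ be a point of $B$. If $y$ is outside the subtree of $B$, then $\Gamma(x,y)=0$. Say that $y$ \emph{follows} $c_j$ if it is a cell of grid $j$, or if it belongs to a unit that descends from a line of that grid. For such a point, \eqref{eq:unit} and \eqref{eq:axis} give
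\[
u_y=\mu_yb_j+\big(\text{a vector orthogonal to }\chi_B,\ f_B,\ g_1,\dots,g_m\big).
\]
Here $0<\mu_y\le1/\gamma$ if $y$ is a cell, and $0<\mu_y\le1$ otherwise. In both cases,
\begin{equation}
2\mu_y\le\Gamma(y,y).
\label{eq:mu}
\end{equation}
If $y$ belongs to a unit that descends from the line $\ell''$ of grid $j$, then the component of $u_y$ along the line vectors of that grid is $2s\mu_ye_{\ell''}$. We also have
\[
\ip{v_a}{b_j}=\ip{v_{a'}}{b_j}=0,\qquad
\ip{v_{c_j}}{b_j}=2,\qquad
\ip{v_{c_j}}{\theta_B}=-\Lambda,
\]
and $\ip{v_{c_j}}{b_{j'}}=\ip{v_{c_j}}{u_{c_{j'}}}\le-\Lambda$ for $j'\ne j$.

It follows that, for $y\neq x$, the value $\Gamma(x,y)$ can be positive only in the five cases below. We verify \eqref{eq:pair} in each.
\begin{enumerate}
\item The points are the two inner points of $B$. Then $\ip{v_{a'}-v_a}{u_{a'}-u_a}=(\kappa'-\kappa)\beta(1-\gamma)/\gamma=2$.
\item The point $x$ is an inner point of $B$, and $y$ is a branch point of $B$. Then $\Gamma(x,y)+\Gamma(y,x)\le\kappa'-\Lambda\beta=0$.
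\item The point $x$ is a branch point, and $y$ follows it. Then $\Gamma(x,y)=2\mu_y$ and $\Gamma(y,x)=0$, so \eqref{eq:mu} applies.
\item The point $x$ is a cell, and $y$ belongs to a unit that descends from a line of its grid. Then $\Gamma(x,y)\le2\mu_y$ and $\Gamma(y,x)=0$, so \eqref{eq:mu} applies again.
\item The points are cells of the same grid. They share at most one line, so $\Gamma(x,y)+\Gamma(y,x)\le2/\gamma\le4/\gamma-2$.
\end{enumerate}
If neither $\Gamma(x,y)$ nor $\Gamma(y,x)$ is positive, then \eqref{eq:pair} is immediate. Thus \eqref{eq:cert} holds.

\textbf{The norm of the certificate.}
At each level, the cells contribute $2N/s^2=8N/(1-\beta)$ to $\sum_x\|v_x\|^2$. Since $\Lambda\ge2$, each branch point has $\|v_{c_j}\|\le4\Lambda/s^2$. The branch points of level $t$ therefore contribute at most $16N\Lambda^2/(s^4q_t^2)\le N/2$. Each inner point $x$ has
\[
\|v_x\|^2\le\kappa'^2(4+q_t^2)/s^4\le2\kappa'^2q_t^2/s^4,
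\]
so the inner points of level $t$ contribute at most $4N\kappa'^2/(ms^4)\le N/2$. Summing over the levels, Lemma~\ref{lem:cert} gives $J^{\rev}(C)\le9n_0/(1-\beta)$.

Combining this bound with \eqref{eq:tdprec} and then with \eqref{eq:rbeta},
\[
\frac{J_\gamma(C)}{J^{\rev}(C)}\ge\frac{\gamma^6(1-\beta)}{198\,\beta^2(1-\gamma)^2}\ge\frac{\gamma^8(r-1)}{792\,(1-\gamma)^2}.\qedhere
\]
\end{proof}

\noindent\textbf{Remark.}
If also $r\ge6/\gamma^2$, then $\beta\le1/2$, so $H\le4$ and $s^2\ge1/8$. Since $1/\beta\le\sqrt r$, the numbers $m,q_1,\dots,q_H$, and hence $n$, are then bounded by a polynomial in $r$ and $1/(1-\gamma)$.

\end{document}
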